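# The Minimax Bias of Federated Learning under Random Loss of Coverage: A Client–Class Assignment Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCote selects clients for federated learning (FL) so that the label distribution reaching the server matches the global one. When some clients are unreachable, a match may not exist. We let each client be reachable independently with probability $\rho$ and determine the smallest expected convergence bias, for the worst label partition and for the worst costs on the realized network. Let $G$ bound the class gradients and $V$ the within-class heterogeneity. If $\rho\ge1/2$, $V\le G$, and no class exceeds half of the data, the minimax bias is $\Theta\big((1-\rho)(G^2W+V^2)\big)$ for all client sizes and class frequencies. Here $W$ is the value of a linear program that assigns classes to clients. The lower bound covers every method that sees the reachable clients through their local cost functions. Client selection alone attains it, without knowing $G$ or $V$. For $N$ equal clients and $C\le N$ balanced classes, $W=C^2/N^2$, and if also $V=0$, the leading constant tends to one as $\rho\to1$ and $C\to\infty$. FedCote's own rule can exceed the minimax bias by a factor of order $N$.

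## 1 Introduction

At the wireless edge, clients with poor links contribute too little to the global model. Wang et al. [1] showed that the resulting bias, measured by the limiting squared gradient norm, is at most a constant times

$$\chi^2_{\bar\beta\|p}\,V^2+\chi^2_{\bar\alpha\|\alpha_g}\,G^2. \tag{1}$$

The first divergence compares the effective client weights with the data weights. The second compares the effective label distribution with the global one. Having measured $G^2\gg V^2$, they neglect the first term, and their method FedCote minimizes the second.

However, FedCote never selects clients whose failure probability exceeds a threshold, and [1] partly attributes its remaining loss on CIFAR-10 to these clients. Once clients are lost, the first divergence cannot vanish and the second need not. This paper asks how much bias is then unavoidable, and whether anything beyond client selection reduces it.

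### 1.1 Related work

FedAuto [2] matches labels through aggregation weights and compensates for missing classes with public data. FedPALS [3] adds a penalty on uneven weights, and proves unbiasedness of the matching update when the target lies in the convex hull of the clients' label distributions. Our rule uses the same kind of penalty, which also underlies survey calibration [4]. Our contribution is the analysis of that rule and the matching lower bound.

Su et al. [5] determined the minimax error under adversarial dropout in terms of a single heterogeneity constant. The term $(1-\rho)V^2$ below is of their type, and we bound it from below by a similar indistinguishability argument. Morishita [6] expressed a bias floor through residual weighting error. These bounds do not describe the gain from label structure.

Geometrically, our question concerns the distance from a mean to a random convex hull [7], and is related to positive quadrature on random nodes [8], [9]. The closest result is Hayakawa's [8, Theorem 4]. For $n\ge 6d$ i.i.d. centered vectors of norm at most $M$ in $\mathbb R^d$, it bounds the distance by $O(Md/n)$ with probability at least $1-2^{-d}$. For balanced classes this gives a label divergence of $O(C^3/n^2)$. In our model, with equal clients and $n=\rho N\ge C$, the correct order of the label term is $(1-\rho)C^2/n^2$. We also treat unequal clients and rare classes, and we control both terms of (1) at once.

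Our proof uses leave-one-out counting, as in the sampling lemma of Gärtner and Welzl [10], and the Margulis–Russo derivative formula.

### 1.2 Contributions

1. **Minimax bias.** Under the conditions in the abstract, we determine the bias up to absolute constants (Theorem 1). For equal clients and no class rarer than $1/(\rho N)$, the restriction $\rho\ge1/2$ is removed.
2. **A sharp constant.** For equal clients, balanced classes and $V=0$, client selection is asymptotically optimal, including the constant, as $\rho\to1$ and $C\to\infty$ (Theorem 2).
3. **An inequality for random cones.** The upper bound rests on an inequality with no dimension or logarithmic factor (Theorem 3).
4. **A limit of FedCote.** We give an example with arbitrarily large $G^2/V^2$ in which exact label matching produces the largest possible bias (Proposition 2).

**Synopsis:** Section 2 sets up the model. Section 3 states the minimax results, Section 4 develops the selection rule, and Section 5 concludes. The longer proofs are in the appendices.

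## 2 FL under Random Loss of Coverage

### 2.1 FL Algorithm

There are $N$ clients with weights $p_i>0$ and $C$ classes with global frequencies $\alpha_c>0$. Both vectors sum to one. Client $i$ has label distribution $(\alpha_{i,c})_c$. We call $\pi_{i,c}=p_i\alpha_{i,c}$ the *label partition*. It may be any nonnegative matrix with row sums $p_i$ and column sums $\alpha_c$. If $F_{i,c}$ is the cost of client $i$ on class $c$, then

$$F_i=\sum_c\alpha_{i,c}F_{i,c},\qquad F_{g,c}=\frac1{\alpha_c}\sum_i\pi_{i,c}F_{i,c},\qquad F=\sum_ip_iF_i=\sum_c\alpha_cF_{g,c}.$$

A *selection scheme* is Algorithm 1 of [1] with fixed selection probabilities $s$. Each of its $R$ iterations has three steps.

1. The server draws $K$ clients with replacement from $s$.
2. Each drawn client takes $E$ gradient steps of size $\gamma$ from the global model.
3. The upload of client $i$ fails independently with probability $\epsilon_i$. Uploads are repeated until at least one arrives, and the server averages the received models.

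We fix $K$ and $E$, take $\gamma=K^{1/2}/(6L(RE)^{1/2})$ as in [1], and output a uniformly chosen one of $\bar{\mathbf w}_0,\dots,\bar{\mathbf w}_{R-1}$. The expected share of client $i$ in the average is its *effective appearance probability* $\bar\beta_i(s)$.

### 2.2 Loss of Coverage

After $\pi$ is fixed, each client joins the *reachable set* $S$ independently with probability $\rho\in(0,1)$. This set stays fixed during training. Clients outside $S$ have $\epsilon_i=1$. Clients in $S$ have arbitrary known failure probabilities $\epsilon_i<1$, and $s$ is supported on $S$. If $S$ is empty, the scheme outputs $\bar{\mathbf w}_0$.

### 2.3 Assumptions and Bias

We call the costs *admissible* if the following hold at all models $\mathbf w$.

**Assumption 1.** $\|\nabla F_{i,c}-\nabla F_{g,c}\|\le V_{i,c}$, where $\sum_{i,c}\pi_{i,c}V_{i,c}^2\le V^2$.

**Assumption 2.** $\sum_c\alpha_c\|\nabla F_{g,c}\|^2\le G^2$.

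**Assumption 3.** Each $F_i$ is bounded below and has an $L$-Lipschitz gradient, with $L>0$.

Assumption 2 is the form used in the proofs and measurements of [1]. It implies the bound $\|\nabla F\|\le G$ stated there.

A *method* is any rule that produces a random model $\hat{\mathbf w}_R$ from $\pi$, the network, the constants, and the entire functions $\{F_i\}_{i\in S}$. It may use adaptive selection, signed weights, control variates and unlimited computation. It does not see the separate class costs $F_{i,c}$. Its *bias* is

$$\sup_{\text{admissible costs}}\ \limsup_{R\to\infty}\ \mathbb E\|\nabla F(\hat{\mathbf w}_R)\|^2 .$$

As in (1), this is a guarantee for a given network that holds for all admissible costs. Let $b_{\rm all}(\pi,S)$ be its infimum over methods, and $b_{\rm sel}(\pi,S)$ its infimum over selection schemes. We study

$$\mathcal B_{\rm all}=\sup_\pi\mathbb E_S\,b_{\rm all}(\pi,S),\qquad \mathcal B_{\rm sel}=\sup_\pi\mathbb E_S\,b_{\rm sel}(\pi,S).$$

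Clearly $\mathcal B_{\rm all}\le\mathcal B_{\rm sel}\le G^2$.

## 3 How Small Can the Bias Be?

### 3.1 The Assignment Value

Client $i$ can hold at most $m_{i,c}=\min\{p_i,\alpha_c\}$ of class $c$. Define

$$W=\max_{\xi\ge0}\ \sum_{i,c}\xi_{i,c}\frac{m_{i,c}^2}{\alpha_c}\quad\text{s.t.}\quad\sum_i\xi_{i,c}\le1\ \ \forall c,\qquad\sum_c\xi_{i,c}m_{i,c}\le p_i\ \ \forall i. \tag{2}$$

This is the linear relaxation of a generalized assignment problem [11]. Each class goes to at most one client, and each client has limited capacity.

**Proposition 1.**

(a) If $p_i=1/N$ for all $i$, then $W=\sum_c\min\{\alpha_c,\,1/(N^2\alpha_c)\}$.

(b) If $p_N\le\dots\le p_1\le\alpha_1\le\dots\le\alpha_C$, then $W=\sum_{c=1}^Cp_c^2/\alpha_c$.

*Proof:* In (a), the class constraints bound $W$ by the stated sum, and $\xi_{i,c}=1/N$ is feasible and attains it. In (b), $m_{i,c}=p_i$, so (2) is a bipartite matching program and has an integral optimum. The rearrangement inequality identifies that optimum. ∎

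### 3.2 Theoretical Results

**Theorem 1.** Suppose Assumptions 1 to 3 hold, and put

$$U=\min\Big\{G^2,\ (1-\rho)\Big(\frac{G^2W}{\rho^2}+\frac{V^2}{\rho}\Big)\Big\}.$$

(a) For all $p$, $\alpha$ and $\rho$, we have $\mathcal B_{\rm sel}\le288\,U$. The rule of Section 4.1 achieves this bound and does not use $G$ or $V$.

(b) Let $V\le G$ and $\max_c\alpha_c\le1/2$. Suppose that either

- (i) $\rho\ge1/2$, or
- (ii) $p_i=1/N$ and $\alpha_c\ge1/(\rho N)$ for all $i,c$.

Then $\mathcal B_{\rm all}\ge U/98$.

*Proof:* See Appendix C. ∎

The constants are not optimized. In the balanced case they can be made to meet.

**Theorem 2.** Let $V=0$, $p_i=1/N$, $\alpha_c=1/C$ and $2\le C\le N$. With $\eta=1-\rho+1/C$,

$$1-3\sqrt\eta\ \le\ \frac{N^2\,\mathcal B_{\rm all}}{(1-\rho)G^2C^2}\ \le\ \frac{N^2\,\mathcal B_{\rm sel}}{(1-\rho)G^2C^2}\ \le\ \frac1{\rho+(1-\rho)\ln(1-\rho)}.$$

Both ends tend to one as $\rho\to1$ and $C\to\infty$, uniformly in $N\ge C$.

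*Proof:* See Appendix D. ∎

Under the conditions of Theorem 1(b)(i), these results have several consequences.

- **Label matching squares the error, and in the worst case no method does better.** Take equal clients and $C\le N$ balanced classes. If every client holds one class, equal weights on $n$ random clients give the expected label divergence $(C-1)(N-n)/(n(N-1))$, by the variance formula for sampling without replacement. At fixed $\rho$ this has order $C/N$. The optimal label term has order $C^2/N^2$.
- **Only $C$ client sizes matter.** In Proposition 1(b), the largest clients are paired with the rarest classes. The other sizes do not enter $W$.
- **Long tails slow the decay.** For equal clients, frequencies $\alpha_c\asymp c^{-a}$ with $a>1$, and $C\ge N^{1/a}$, Proposition 1(a) gives $W\asymp N^{-1+1/a}$.
- **A large ratio $G^2/V^2$ does not make features negligible.** The label term dominates only when $G^2/V^2\gtrsim1/W$. In the balanced case this threshold is $N^2/C^2$.

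## 4 Client Selection Optimization

### 4.1 Proposed Rule

For multipliers $x\in\mathbb R^N$, define

$$A(x)=\sum_c\frac{\big(\alpha_c-\sum_ix_i\pi_{i,c}\big)^2}{\alpha_c},\qquad D(x)=\sum_ip_i(1-x_i)^2 .$$

When $x_i=\bar\beta_i/p_i$, these are the two divergences in (1). We do not normalize $x$, because rescaling an objective does not move its stationary points.

**Lemma 1.** Let $x\ge0$ be nonzero and supported on $S$. There are selection probabilities with $\bar\beta_i(s)=x_ip_i/\sum_jx_jp_j$, and the resulting scheme has bias at most $\big(G\sqrt{A(x)}+V\sqrt{D(x)}\big)^2$.

*Proof:* See Appendix A. ∎

The rule solves the convex quadratic program

$$\min_{x\ge0,\ x_i=0\text{ for }i\notin S}\ A(x)+\lambda D(x),\qquad\lambda=W/\rho, \tag{3}$$

and uses the probabilities from Lemma 1.

### 4.2 An Inequality for Random Cones

The value of (3) is a squared distance to a cone with random generators. For vectors $y_1,\dots,y_N$ in a Euclidean space, write

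$$\mu=\sum_{i=1}^Ny_i,\qquad\Phi(S)=\min_{x\ge0}\Big\|\mu-\sum_{i\in S}x_iy_i\Big\|^2 .$$

**Theorem 3.** Suppose $y_i=a_i+b_i$, where each $a_i$ lies in the convex hull of $0,g_1,\dots,g_C$. If $S$ contains each index independently with probability $\rho\in(0,1)$, then

$$\mathbb E\,\Phi(S)\le\frac{96(1-\rho)}{\rho^2}\Big(\sum_c\|g_c\|^2+\rho\sum_i\|b_i\|^2\Big).$$

*Proof:* See Appendix B. ∎

The inverse-probability choice $x_i=1/\rho$ has error $\frac{1-\rho}{\rho}\sum_i\|y_i\|^2$, in which every client contributes. In Theorem 3, each shared direction $g_c$ contributes once, however many clients use it.

### 4.3 Label Matching Alone Is Not Enough

**Proposition 2.** Let $N\ge3$, $p_i=1/N$, $\alpha=(1/2,1/2)$, $\rho=1/2$ and $V^2=G^2/(N-1)$. There are a label partition and admissible costs for which, with probability at least $1/4$ over $S$:

1. the divergence $\chi^2_{\bar\alpha\|\alpha_g}$ has a unique minimizer among selection probabilities on $S$, and its minimum is zero;
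2. with these probabilities, $\|\nabla F(\bar{\mathbf w}_r)\|^2=G^2$ at every iteration.

With the same parameters, rule (3) has expected bias $O(G^2/N)$.

*Proof:* See Appendix E. ∎

**Remark 1.** The example is consistent with (1), since $\chi^2_{\bar\beta\|p}=N-1$ there. It shows that dropping the first term, as in Corollary 2 of [1], needs a condition on the weights as well as on $G^2/V^2$.

## 5 Conclusion

In the regimes of Theorem 1(b), an assignment program and the within-class heterogeneity determine the worst-case bias caused by lost coverage. A penalized form of label-matching selection attains this bias up to an absolute constant.

The results are worst-case statements, so other methods may do better on a particular label partition. Three cases remain open: small $\rho$ with unequal clients or very rare classes, costs that must be fixed before $S$ is drawn, and methods in which clients reweight their own classes.

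## References

[1] Y. Wang, W. Ji, J. Zhou, F. Xiao, and T.-H. Chang, "Robust federated learning in unreliable wireless networks: A client selection approach," arXiv:2502.17260.

[2] Y. Wang et al., "Robust federated fine-tuning in heterogeneous networks with unreliable connections: An aggregation view," arXiv:2512.22035.

[3] E. Listo Zec, A. Breitholtz, and F. D. Johansson, "Overcoming label shift with target-aware federated learning," arXiv:2411.03799.

[4] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *J. Amer. Statist. Assoc.*, 1992.

[5] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability: Minimax rates," arXiv:2305.19971.

[6] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," arXiv:2604.26604.

[7] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," arXiv:2101.04250.

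[8] S. Hayakawa, "Convex-geometric error bounds for positive-weight kernel quadrature," arXiv:2605.05705.

[9] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699.

[10] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 2001.

[11] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[12] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fund. Math.*, 1929.

[13] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation," *Proc. Natl. Acad. Sci. USA*, 1949.

## Appendix A: Proof of Lemma 1

The argument is routine and is included for completeness. Put $\beta_i=x_ip_i/\sum_jx_jp_j$ and $F_\beta=\sum_i\beta_iF_i$.

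**Existence of $s$.** The KKM lemma [12] states that closed subsets $Z_i$ of a simplex have a common point if, for every index set $I$, the face with vertices in $I$ is covered by $\bigcup_{i\in I}Z_i$.

On the simplex over $S$, take $Z_i=\{s:\bar\beta_i(s)\ge\beta_i\}$. These sets are closed because $\bar\beta$ is polynomial in $s$. If $s$ is supported on $I$, then $\sum_{i\in I}\bar\beta_i(s)=1\ge\sum_{i\in I}\beta_i$, so $s\in Z_i$ for some $i\in I$. At a common point, $\bar\beta(s)\ge\beta$ coordinatewise. Both vectors sum to one, so they are equal.

**Convergence.** Assumptions 1 and 2 bound all $\|\nabla F_i\|$ by some finite $B$. One iteration moves the model by at most $\gamma EB$. The conditional mean of this move differs from $-\gamma E\nabla F_\beta(\bar{\mathbf w}_{r-1})$ by at most $L\gamma^2E^2B/2$. Smoothness gives

$$\mathbb EF_\beta(\bar{\mathbf w}_r)\le\mathbb EF_\beta(\bar{\mathbf w}_{r-1})-\gamma E\,\mathbb E\|\nabla F_\beta(\bar{\mathbf w}_{r-1})\|^2+L\gamma^2E^2B^2.$$

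Summing over $r$,

$$\mathbb E\|\nabla F_\beta(\hat{\mathbf w}_R)\|^2\le\frac{F_\beta(\bar{\mathbf w}_0)-\inf F_\beta}{\gamma ER}+L\gamma EB^2\longrightarrow0 .$$

**Bias.** Splitting labels from features as in [1],

$$\nabla F-\sum_ix_ip_i\nabla F_i=\sum_{i,c}(1-x_i)\pi_{i,c}\nabla F_{g,c}+\sum_{i,c}(1-x_i)\pi_{i,c}(\nabla F_{i,c}-\nabla F_{g,c}).$$

By Cauchy–Schwarz, the two sums have norms at most $G\sqrt{A(x)}$ and $V\sqrt{D(x)}$. The vector $\sum_ix_ip_i\nabla F_i$ is a fixed multiple of $\nabla F_\beta$, so Minkowski's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 3

### B.1 Proof of the Inequality

Let $\hat\mu_S$ be the projection of $\mu$ onto the cone generated by $\{y_i\}_{i\in S}$, and put $u_S=\mu-\hat\mu_S$. The optimality conditions give

$$\langle u_S,y_i\rangle\le0\ \ (i\in S),\qquad\langle u_S,\hat\mu_S\rangle=0,\qquad\Phi(S)=\langle u_S,\mu\rangle=\|\mu\|^2-\|\hat\mu_S\|^2. \tag{4}$$

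By Carathéodory's theorem, write $\hat\mu_S=\sum_{i\in S}x_iy_i$ with $x\ge0$, where the vectors with $x_i>0$ are linearly independent. By (4), these vectors are orthogonal to $u_S$. For $j\in S$, define

$$\delta_j=u_{S\setminus j}-u_S=\hat\mu_S-\hat\mu_{S\setminus j},\qquad v_j=\langle u_{S\setminus j},y_j\rangle,\qquad J=\{j\in S:v_j>0\}.$$

If $x_j=0$, then $u_{S\setminus j}=u_S$, so $j\notin J$. Hence every $j\in J$ has $x_j>0$ and $v_j=\langle\delta_j,y_j\rangle$. For $j\in J$ put $h_j=v_j/\|\delta_j\|$, and let $H(S)=\sum_{j\in J}h_j^2$. Then

$$h_j\le\|y_j\|,\qquad|J|\le\dim\operatorname{span}\{y_i\}. \tag{5}$$

We need two lemmas, proved in the next subsections. Write $\mathbb E_q$ for expectation when the inclusion probability is $q$.

**Lemma 2.** If $\mathbb E_qH(S)\le\bar H$ for all $q\in(0,\rho]$, then

$$\mathbb E_\rho\Phi(S)\le\frac{\bar H}{\psi(\rho)},\qquad\psi(\rho)=\frac\rho{1-\rho}+\ln(1-\rho).$$

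**Lemma 3.** Under the hypothesis of Theorem 3, every $S$ satisfies

$$H(S)\le48\Big(\sum_c\|g_c\|^2+\sum_{i\in S}\|b_i\|^2\Big).$$

By Lemma 3, we may take $\bar H=48\big(\sum_c\|g_c\|^2+\rho\sum_i\|b_i\|^2\big)$ in Lemma 2. Since

$$\psi(\rho)=\sum_{k\ge2}\Big(1-\frac1k\Big)\rho^k\ge\frac{\rho^2}{2(1-\rho)},$$

Theorem 3 follows. ∎

### B.2 Proof of Lemma 2

Let $\phi(q)=\mathbb E_q\Phi(S)$, a nonincreasing polynomial on $[0,1]$. By (4),

$$\Phi(S)=\sum_j\langle u_S,y_j\rangle\le\sum_{j\notin S}\langle u_S,y_j\rangle_+ .$$

The event $j\in S$ is independent of $S\setminus j$. Therefore

$$\phi(q)\le\frac{1-q}q\,\mathbb E_q\sum_{j\in J}v_j=\frac{1-q}q\,\mathbb E_q\sum_{j\in J}h_j\|\delta_j\|. \tag{6}$$

Again by (4), $\langle u_S,\delta_j\rangle=-\langle u_S,\hat\mu_{S\setminus j}\rangle\ge0$. Thus $\Phi(S\setminus j)-\Phi(S)\ge\|\delta_j\|^2$. Differentiating the product measure gives

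$$-\phi'(q)=\frac1q\,\mathbb E_q\sum_{j\in S}\big(\Phi(S\setminus j)-\Phi(S)\big)\ge\frac1q\,\mathbb E_q\sum_{j\in J}\|\delta_j\|^2. \tag{7}$$

Applying Cauchy–Schwarz to (6) and then using (7),

$$\phi(q)^2\le\frac{(1-q)^2}{q}\,\bar H\,\big(-\phi'(q)\big).$$

We may assume $\phi(\rho)>0$. Then $(1/\phi)'\ge q/\big((1-q)^2\bar H\big)$ on $(0,\rho]$. Integration gives $1/\phi(\rho)\ge\psi(\rho)/\bar H$. ∎

### B.3 Proof of Lemma 3

**Step 1: diagonal dominance.** Fix $j\in J$. For $i\ne j$ with $x_i>0$, we have $\langle\delta_j,y_i\rangle=\langle u_{S\setminus j},y_i\rangle\le0$. By (4), $\|\hat\mu_{S\setminus j}\|\le\|\hat\mu_S\|$, so

$$\sum_{i\in S}x_i\langle\delta_j,y_i\rangle=\langle\hat\mu_S-\hat\mu_{S\setminus j},\hat\mu_S\rangle\ge0 .$$

Define a matrix on $J\times J$ by $P_{jj}=0$ and $P_{ij}=-x_i\langle\delta_j,y_i\rangle/(x_jv_j)$ for $i\ne j$. These two facts show that $P$ is nonnegative with column sums at most one.

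**Step 2: thinning.** Let $I_0$ contain each element of $J$ independently with probability $1/4$, and set

$$I=\Big\{j\in I_0:\sum_{i\in I_0}P_{ij}\le\tfrac12\Big\}.$$

Given $j\in I_0$, the sum has mean at most $1/4$. Markov's inequality gives $\Pr(j\in I)\ge1/8$. Fix an outcome with $\sum_{j\in I}h_j^2\ge H(S)/8$.

**Step 3: a lower bound on determinants.** Let $I'\subseteq I$ have $k$ elements, and let $P'$ be the corresponding principal submatrix. It has trace zero and spectral radius at most $1/2$. Hence

$$\ln\det(\mathrm{Id}-P')=-\sum_{n\ge2}\frac{\operatorname{tr}(P'^{\,n})}n\ge-k\sum_{n\ge2}\frac{2^{-n}}n=k\ln\frac{\sqrt e}2 .$$

The matrix $M=\big(\langle y_i,\delta_j\rangle/\|\delta_j\|\big)_{i,j\in I'}$ has entries $(\mathrm{Id}-P')_{ij}\,x_jh_j/x_i$. Therefore

$$\det M\ge\prod_{j\in I'}\frac{\sqrt e}2\,h_j. \tag{8}$$

**Step 4: an upper bound on determinants.** Consider the list $2g_1,\dots,2g_C,(2b_i)_{i\in S}$, and let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of its entries. Each $y_i$ with $i\in S$ is a convex combination of these entries and zero.

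The determinant of $M$ is multilinear and alternating in the $y_i$. It is therefore a convex combination of determinants in which each $y_i$ is replaced by a list entry or by zero. Terms with a zero or a repeated entry vanish. For two matrices $X,Y$ with $k$ columns, $|\det X^\top Y|$ is at most the product of all their column lengths, by Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality. So

$$\det M\le\ell_1\cdots\ell_k. \tag{9}$$

**Step 5: majorization.** Weyl's lemma [13] concerns two nonincreasing nonnegative sequences. If every partial product of the first is at most that of the second, then the same holds for partial sums.

For each $k\le|I|$, apply (8) and (9) to the $k$ indices of $I$ with the largest $h_j$. Weyl's lemma, applied to the squares, gives $\frac e4\sum_{j\in I}h_j^2\le\sum_k\ell_k^2$. Thus

$$H(S)\le\frac{128}e\Big(\sum_c\|g_c\|^2+\sum_{i\in S}\|b_i\|^2\Big),$$

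and $128/e<48$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Upper Bound

Fix $\pi$. Let $y_i\in\mathbb R^C\oplus\mathbb R^N$ have first block $y_{i,c}=\pi_{i,c}/\sqrt{\alpha_c}$ and second block $\sqrt{\lambda p_i}\,e_i$. Then $A(x)+\lambda D(x)=\|\mu-\sum_ix_iy_i\|^2$, so the value of (3) is $\Phi(S)$.

Duality for (2) provides $t_c,r_i\ge0$ with

$$\sum_ct_c+\sum_ir_i=W,\qquad t_c+r_i\frac{m_{i,c}}{p_i}\ge\frac{m_{i,c}^2}{\alpha_c}. \tag{10}$$

In the first block, put $g_c=\sqrt{t_c}\,e_c$ and $a_{i,c}=\min\{y_{i,c},\alpha_{i,c}\sqrt{t_c}\}$. Let these vectors vanish in the second block, and set $b_i=y_i-a_i$. Since $\sum_c\alpha_{i,c}=1$, each $a_i$ lies in the convex hull of $0,g_1,\dots,g_C$. We claim that

$$b_{i,c}^2\le t_c\frac{\pi_{i,c}}{\alpha_c}+r_i\alpha_{i,c}. \tag{11}$$

- If $p_i\le\alpha_c$, then (10) gives $y_{i,c}\le\alpha_{i,c}(\sqrt{t_c}+\sqrt{r_i})$. Hence $0\le b_{i,c}\le\alpha_{i,c}\sqrt{r_i}$, which implies (11).
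- If $p_i>\alpha_c$, multiplying (10) by $\pi_{i,c}/\alpha_c$ shows that the right side of (11) is at least $\pi_{i,c}$. Also $b_{i,c}^2\le\pi_{i,c}^2/\alpha_c\le\pi_{i,c}$.

Summing (11) and adding the second block gives $\sum_i\|b_i\|^2\le W+\lambda$. Moreover $\sum_c\|g_c\|^2\le W$. With $\lambda=W/\rho$, Theorem 3 yields

$$\mathbb E\,\Phi(S)\le288(1-\rho)W/\rho^2 .$$

If $S$ is nonempty, the minimizer of (3) is nonzero, because $\langle\mu,y_i\rangle>0$. By Lemma 1 and Cauchy–Schwarz, the bias is at most $(G^2+V^2/\lambda)\Phi(S)$. This also holds for empty $S$, where $\Phi(S)\ge1$. Taking expectations, and recalling that the bias never exceeds $G^2$, proves (a). ∎

### C.2 Two Lemmas for the Lower Bound

**Lemma 4.** Fix $\pi$ and $S$. Given real numbers $\theta_{i,c}$, put $\bar\theta_c=\sum_i\pi_{i,c}\theta_{i,c}/\alpha_c$. Suppose

$$\sum_c\pi_{i,c}\theta_{i,c}=0\ \ (i\in S),\qquad\sum_c\alpha_c\bar\theta_c^2\le G^2,\qquad\sum_{i,c}\pi_{i,c}(\theta_{i,c}-\bar\theta_c)^2\le V^2 .$$

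Then $b_{\rm all}(\pi,S)\ge\big(\sum_c\alpha_c\bar\theta_c\big)^2$.

*Proof:* Fix $\zeta>0$. Rounding the corners of a triangle wave gives a periodic function $f$ such that $f'$ is Lipschitz, $|f'|\le1$, and $|f'|=1$ on at least a fraction $1-\zeta$ of each period. Replacing $f$ by $\tau f(\cdot/\tau)$ with $\tau$ large makes the Lipschitz constant as small as needed.

For a phase $\omega$, set $F_{i,c}(\mathbf w)=\theta_{i,c}f(w_1+\omega)$, where $w_1$ is the first coordinate of $\mathbf w$. These costs are admissible, and $F_i\equiv0$ for $i\in S$. The law of any method's output is therefore independent of $\omega$.

For each $R$, the average of $\mathbb E\|\nabla F(\hat{\mathbf w}_R)\|^2$ over a period of $\omega$ is thus at least $(1-\zeta)(\sum_c\alpha_c\bar\theta_c)^2$. The integrand is bounded, so the reverse Fatou lemma gives the same bound for $\sup_\omega\limsup_R$. Let $\zeta\to0$. ∎

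The hard partitions give some clients a surplus of certain classes and fill all remaining capacity with one common mixture. Write $\alpha(\cdot)$ for the total frequency of a set of classes.

**Lemma 5.** Let $\mathcal A$ be a proper subset of the classes. Let $z_{i,c}\ge0$ vanish for $c\notin\mathcal A$ and satisfy $\sum_cz_{i,c}\le p_i$ and $z_c:=\sum_iz_{i,c}\le\alpha_c$. There is a label partition $\pi$ such that, for all $S$ and all $V\ge0$,

$$b_{\rm all}(\pi,S)\ge\frac{G^2X}{1+\alpha(\mathcal M)/\alpha(\mathcal A^c)},$$

where $\mathcal M=\{c\in\mathcal A:z_{i,c}=0\text{ for all }i\in S\}$ and $X=\sum_{c\in\mathcal M}z_c^2/\alpha_c$.

*Proof:* Define

$$\nu_c=\frac{\alpha_c-z_c}{1-\sum_{c'}z_{c'}},\qquad\pi_{i,c}=z_{i,c}+\Big(p_i-\sum_{c'}z_{i,c'}\Big)\nu_c .$$

This matrix is nonnegative and has the required row and column sums.

Assume $X>0$. Let $\theta_c$ equal $z_c/\alpha_c$ on $\mathcal M$, zero on $\mathcal A\setminus\mathcal M$, and $-\kappa$ on $\mathcal A^c$. Choose $\kappa$ so that $\sum_c\nu_c\theta_c=0$. Then

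$$0\le\kappa\,\alpha(\mathcal A^c)=\sum_{c\in\mathcal M}(\alpha_c-z_c)\frac{z_c}{\alpha_c}\le\sum_{c\in\mathcal M}z_c\le\sqrt{\alpha(\mathcal M)X}.$$

For $i\in S$, every product $z_{i,c}\theta_c$ vanishes, so $\sum_c\pi_{i,c}\theta_c=0$. Furthermore,

$$\sum_c\alpha_c\theta_c=\sum_cz_c\theta_c=X,\qquad\sum_c\alpha_c\theta_c^2\le X\Big(1+\frac{\alpha(\mathcal M)}{\alpha(\mathcal A^c)}\Big).$$

Rescale $\theta$ so that $\sum_c\alpha_c\theta_c^2=G^2$, and apply Lemma 4 with $\theta_{i,c}=\theta_c$. ∎

### C.3 Lower Bound

**Choice of $\mathcal A$.** The classes can be split into at most three groups, each of frequency at most $1/2$. To see this, start from singletons and merge the two lightest groups while at least four remain.

Take any $z\ge0$ that satisfies the row and column constraints of Lemma 5. Restrict it to the group $\mathcal A$ that carries the largest part of $\sum_cz_c^2/\alpha_c$. Then $\alpha(\mathcal M)\le\alpha(\mathcal A^c)$. If at most $k$ clients have $z_{i,c}>0$ for each class $c$, Lemma 5 gives

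$$\mathcal B_{\rm all}\ge\frac{G^2}6(1-\rho)^k\sum_c\frac{z_c^2}{\alpha_c}, \tag{12}$$

where the sum refers to $z$ before the restriction.

**Label term, case (i).** Let $\xi$ solve (2). Assign each class $c$ independently to client $i$ with probability $\xi_{i,c}$, and to no client with the remaining probability. Let $\Lambda_i$ be the sum of $m_{i,c}$ over the classes assigned to $i$. For assigned pairs put $z_{i,c}=m_{i,c}\,p_i/\max\{p_i,\Lambda_i\}$, and put $z_{i,c}=0$ otherwise. The row and column constraints hold.

Condition on $c$ being assigned to $i$, and let $\Lambda'$ be the load on $i$ from the other classes. Then $\max\{p_i,\Lambda_i\}\le p_i+\Lambda'$ and $\mathbb E\Lambda'\le p_i$. By Jensen's inequality, the conditional mean of $z_{i,c}^2$ is at least $m_{i,c}^2/4$. Some outcome therefore has $\sum_cz_c^2/\alpha_c\ge W/4$. With $k=1$, (12) gives $\mathcal B_{\rm all}\ge(1-\rho)G^2W/24$.

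**Label term, case (ii).** Here $C\le\rho N$. Let $k=\lfloor1/\rho\rfloor\ge1/(2\rho)$. Give each class its own $k$ clients, and put $z_{i,c}=1/N$ on these pairs. Then $z_c=k/N\le\alpha_c$, and $\sum_cz_c^2/\alpha_c=k^2W$ by Proposition 1(a). Also

$$(1-\rho)^{k-1}\ge(1-\rho)^{(1-\rho)/\rho}\ge1/e .$$

So (12) gives $\mathcal B_{\rm all}\ge(1-\rho)G^2W/(24e\rho^2)$.

In both cases,

$$(1-\rho)G^2W/\rho^2\le96\,\mathcal B_{\rm all}. \tag{13}$$

**Feature term.** Assume $V>0$ and take $\pi_{i,c}=p_i\alpha_c$. Put $t=\sum_{i\in S}p_i$ and

$$\varphi(t)=\frac{G^2V^2(1-t)}{G^2t+V^2(1-t)} .$$

For $t<1$, let $\theta_{i,c}=0$ for $i\in S$ and $\theta_{i,c}=\sqrt{\varphi(t)}/(1-t)$ otherwise. Then $\bar\theta_c^2=\varphi(t)\le G^2$, and the within-class variance is $\varphi(t)\,t/(1-t)\le V^2$. Lemma 4 gives $b_{\rm all}(\pi,S)\ge\varphi(t)$, which is also true at $t=1$.

Since $V\le G$, the function $\varphi$ is convex on $[0,1]$. As $\mathbb Et=\rho$,

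$$\mathcal B_{\rm all}\ge\varphi(\rho)\ge\tfrac12\min\{G^2,\ V^2(1-\rho)/\rho\}. \tag{14}$$

Combining (13) and (14) gives $U\le98\,\mathcal B_{\rm all}$. ∎

## Appendix D: Proof of Theorem 2

**Upper bound.** Use (3) with $\lambda=0$. The vectors $y_i=(\pi_{i,c}/\sqrt{\alpha_c})_c$ lie in $\mathbb R^C$ and satisfy $\|y_i\|^2\le C/N^2$. By (5), $H(S)\le C^2/N^2$. As in Appendix C.1, Lemma 1 bounds the bias by $G^2\Phi(S)$. Lemma 2 gives $\mathcal B_{\rm sel}\le G^2C^2/(N^2\psi(\rho))$, which is the claimed bound.

**Lower bound.** We may assume $\eta<1/9$. Put $k=\lceil C\sqrt\eta\,\rceil$, so that $k\le2C\sqrt\eta<C$. Let $\mathcal A$ consist of $C-k$ classes. Give each of them its own client, with $z_{i,c}=1/N$.

The number $Y=|\mathcal M|$ is binomial with parameters $C-k$ and $1-\rho$. Lemma 5 gives

$$\mathcal B_{\rm all}\ge\frac{G^2C}{N^2}\,\mathbb E\frac Y{1+Y/k}.$$

Let $Y'$ be binomial with parameters $C-k-1$ and $1-\rho$, so that $1+\mathbb EY'\le C\eta$. Size biasing and Jensen's inequality give

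$$\mathbb E\frac Y{1+Y/k}=(C-k)(1-\rho)\,\mathbb E\frac1{1+(1+Y')/k}\ge C(1-\rho)\,\frac{1-2\sqrt\eta}{1+\sqrt\eta}.$$

The last fraction is at least $1-3\sqrt\eta$. ∎

## Appendix E: Proof of Proposition 2

Let the share of class 1 be $1$ at client 1, $1/2$ at client 2, and $\frac12-\frac1{2(N-2)}$ at every other client. These shares average to $1/2$.

Take $f(\mathbf w)=\tau\sin\big((w_1-\bar w_{0,1})/\tau\big)$ with $\tau\ge2G/L$. For both classes, set

$$F_{2,c}\equiv0,\qquad F_{i,c}=\frac{GN}{N-1}\,f\quad(i\ne2).$$

Then $F_{g,c}=F=Gf$. Assumption 1 holds with $V_{2,c}=G$ and $V_{i,c}=G/(N-1)$ for $i\ne2$, because these values give $\sum_{i,c}\pi_{i,c}V_{i,c}^2=G^2/(N-1)$. Assumptions 2 and 3 also hold.

With probability $1/4$, client 1 is unreachable and client 2 is reachable. All other reachable clients then have a share below $1/2$, so the label divergence vanishes exactly when $\bar\beta_2=1$. Since $\bar\beta_i\ge s_i^K$ for $i\in S$, this happens exactly when $s_2=1$. With this choice the model never moves, and $\|\nabla F(\bar{\mathbf w}_0)\|^2=G^2$.

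Finally, $W=4/N^2$ by Proposition 1(a). Theorem 1(a) therefore bounds the expected bias of rule (3) by $288\,G^2\big(8/N^2+1/(N-1)\big)$. ∎
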